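# Mixture Matrix Completion at the Exact Sampling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixture matrix completion, each observed entry of an $n\times n$ array comes from one of $K$ unknown matrices of rank $r$, and the label saying which one is hidden. Even if the labels were revealed, recovery would require $r$ entries of every component in every row and column. For fixed $K$ and $r$ and random continuous factors, we prove that this condition is, with high probability, also sufficient without labels and in polynomial time. The sampling probabilities may be unknown, may vary across entries and components within a constant factor, and may depend on the matrices themselves. For uniform sampling with smallest mixing weight $w$, the threshold is $(n/w)(\log n+(r-1)\log\log n)$ entries. At any constant fraction of this threshold, the algorithm misses only $1+o(1)$ times as many rows and columns as an estimator with labels must miss.

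**Keywords:** Matrix completion · Mixture models · Exact recovery · Sharp thresholds · Nonuniform sampling

## 1 Introduction

Predicting the missing entries of a data matrix is a basic task in machine learning. The usual model posits that the matrix has low rank, so that each entry is an inner product between a row factor and a column factor [5]. Its sample complexity is well understood. Order $nr\log n$ random entries are necessary for an incoherent $n\times n$ matrix of rank $r$ [6], and recent work shows that this order suffices for convex optimization [10, 17].

Data often come from several sources at once. When members of a household share an account, each rating reflects the taste of one of them, and nobody records whose. Pimentel-Alarcón [16] formalized this as *mixture matrix completion* (MMC). He proved that a generic mixture of sufficiently wide matrices with $m$ rows is identifiable once each column has $\max\{4r,\,24(\log(m/\delta)+1)\}$ expected entries per component, where $\delta$ controls the failure probability. He concluded that mixing costs almost nothing in information-theoretic terms. That argument gives no efficient algorithm, and the alternating method proposed alongside it has no recovery guarantee.

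Chen, Ma, Poor and Chen [7] name MMC as a motivating problem and give an efficient algorithm for mixtures of low-rank matrices under Gaussian measurements. Their analysis does not cover sampled entries. For a single generic matrix or tensor of fixed rank, Hamaguchi and Tanigawa [9] determine the leading term of the threshold for unique recovery, following the sharp rigidity threshold of Lew, Nevo, Peled and Raz [13]. These two results concern one component and are not algorithmic.

This leaves open the exact price of mixing. How many additional entries does an efficient algorithm need because the labels are hidden?

### 1.1 Proposed approach and contributions

We show that, for fixed $K$ and $r$, it needs none. Call a row or column *deficient* if it contains fewer than $r$ observed entries of some component. No estimator can recover a deficient row or column, even with labels. Our estimator has four features:

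- (i) With high probability, it recovers all $K$ matrices whenever nothing is deficient.
- (ii) Otherwise, it loses asymptotically only the deficient rows and columns.
- (iii) It allows unknown sampling and labeling probabilities that depend on the data.
- (iv) It runs in polynomial time.

We first obtain a coarse fit by treating the observations as a constraint satisfaction problem. An algebraic argument shows that a fit with the right *unordered* values at most entries must also order them consistently. That argument uses the first two entrywise moment matrices, as in the description of edge-weight distributions by low-rank moment matrices of Marenco et al. [15]. We then isolate a large submatrix on which labels can be assigned without error and completion is a convex problem. The exact solution is propagated from there.

Several other ingredients are borrowed. The coarse fit uses low-rank approximation and subspace enumeration for constraint problems [3, 8]. Passing from approximate to exact recovery by local steps and a dense core is familiar from planted graph problems [1, 2]. Local analyses of the factorized loss appear in [11, 14], and the consistency of $r+1$ generic entries is central to [16].

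Section 2 describes the model and the estimator. Section 3 proves the recovery guarantee and its converse, using a proposition whose proof occupies the appendices.

### Notational conventions

Rows and columns are both called *vertices*. A row and a column are *neighbors* if their common entry is observed. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1_S$ for an indicator vector, and $M^{\circ2}$ for the entrywise square.

The parameters $K\ge2$, $r\ge1$ and $L\ge1$ are fixed, and $R=Kr$. Constants depend only on these, and $C$ may change from line to line. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$. We take $n$ even to simplify notation. Running times count operations on real numbers, with the singular value decomposition as a primitive.

## 2 Mixture matrix completion model

### 2.1 Model specification

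**Definition 2.1 (MMC).** Each row $i$ has a factor $a_i=(a_i^1,\dots,a_i^K)\in\mathbb R^R$ with blocks $a_i^k\in\mathbb R^r$. Each column $j$ has a factor $b_j$ of the same form. The components are
$$M_k(i,j)=\langle a_i^k,b_j^k\rangle,\qquad k=1,\dots,K.$$
Given the factors, the labels $z_{ij}\in\{0,1,\dots,K\}$ are independent, with $\Pr(z_{ij}=k)=p_{ijk}$. If $z_{ij}=0$ the entry is missing. Otherwise we observe $Y_{ij}=M_{z_{ij}}(i,j)$, but not $z_{ij}$.

**Definition 2.2 (Deficient vertices).** The set $\mathcal D$ consists of the vertices that have fewer than $r$ entries with label $k$ for some $k\ge1$.

**Remark 2.1 (Ambiguities).** The components are defined only up to order. They are also unchanged by $(a_i,b_j)\mapsto(G^{-\top}a_i,Gb_j)$, where $G$ is invertible and block diagonal. We call this a *change of basis*. It is *bounded* if $\|G\|$ and $\|G^{-1}\|$ are at most a constant.

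### 2.2 Estimation of the components

The estimator receives the observations, an accuracy $\varepsilon$, and a scale $d$ such that the $p_{ijk}$ are of order $d/n$. It uses positive constants $\Lambda,\theta,\rho,\eta,\eta_1,C_0$ and a finite set $\mathcal N\subset\mathbb R^R$, all chosen in Appendix B. Split the rows into halves $I_1,I_2$ and the columns into halves $J_1,J_2$. Every instruction for rows in Steps 3 and 5 is also applied to columns.

**Step 1 (Coarse fit).** An *assignment* gives a point $x_i\in\mathcal N$ to each $i\in I_1$ and a point $y_j\in\mathcal N$ to each $j\in J_1$. Its *cost* is the number of observed entries in $I_1\times J_1$ with
$$\min_k|Y_{ij}-\langle x_i^k,y_j^k\rangle|>\eta_1 .$$
Nearly minimize the cost by the procedure of Lemma B.3, and put $N_k(i,j)=\langle x_i^k,y_j^k\rangle$.

Steps 2–5 are run once for each *anchor* $(i_1,\dots,i_r,j_1,\dots,j_r)\in I_1^r\times J_1^r$.

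**Step 2 (Choice of basis).** Let $S_k=(N_k(i_\alpha,j_\beta))_{\alpha,\beta\le r}$. For $i\in I_1$ and $j\in J_1$, put
$$\hat a_i^k=S_k^{-\top}\big(N_k(i,j_\beta)\big)_{\beta\le r},\qquad \hat b_j^k=\big(N_k(i_\alpha,j)\big)_{\alpha\le r}.$$

**Step 3 (Screening).** Fix a finite $\eta$-net $\mathcal U$ inside the shell $\{u\in\mathbb R^r:\theta\le\|u\|\le\Lambda\}$. For each $i\in I_2$ and each $k$, look for $u\in\mathcal U$ such that
$$|Y_{ij}-\langle u,\hat b_j^k\rangle|\le2\Lambda\eta\tag{1}$$
holds for at least $d/8$ neighbors $j\in J_1$, and set $\hat a_i^k=u$. Keep the row if this succeeds for every $k$. Let $I'\subseteq I_2$ and $J'\subseteq J_2$ be the kept vertices.

**Step 4 (Convex refinement).** Let $\Omega_k$ consist of the observed entries of $I'\times J'$ for which $k$ is the only index with $|Y_{ij}-\langle\hat a_i^k,\hat b_j^k\rangle|\le3\Lambda\rho$. Repeatedly delete any vertex that has fewer than $d/8$ remaining entries in some $\Omega_k$. The surviving rows $I^*$ and columns $J^*$ form the *core*. For each $k$, minimize
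$$f_k(x,y)=\sum_{(i,j)\in\Omega_k\cap(I^*\times J^*)}\big(\langle x_i,y_j\rangle-Y_{ij}\big)^2\tag{2}$$
over $x_i,y_j\in\mathbb R^r$ satisfying
$$\|x_i-\hat a_i^k\|\le C_0\rho,\qquad\|y_j-\hat b_j^k\|\le C_0\rho,\qquad\sum_{i\in I^*}\hat a_i^k(x_i-\hat a_i^k)^\top=0.\tag{3}$$
Declare the core vertices *known*, with these minimizers as their factors.

**Step 5 (Propagation).** To *solve block $k$* of a row $i$, find $r+1$ known neighbors $j$ for which the vectors $(b_j^k,Y_{ij})\in\mathbb R^{r+1}$ have determinant zero. Then solve $\langle a_i^k,b_j^k\rangle=Y_{ij}$ on $r$ of them. A row becomes known when all its blocks are solved. Run $\lceil\log_2n\rceil+3$ parallel rounds of this rule.

Finish with one round of *elimination*. Suppose all neighbors of a row are known and $K-1$ of its blocks can be solved. Discard the entries that these blocks reproduce. If at least $r$ entries remain, use them to find the last block.

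Each anchor thus yields estimates of the numbers $M_k(i,j)$. Undefined estimates are set to zero. The output $\hat M_k$ is the entrywise median over all anchors.

### 2.3 Examples

**Uniform sampling.** Here $p_{ijk}=pw_k$ for fixed positive mixing weights $w_k$. Equal weights give the random sampling model of [16].

**Shared accounts.** Each account has its own mixture of users, and each item has its own popularity among them. This gives $p_{ijk}=(d/n)u_{ik}v_{jk}$ with unknown $u_{ik},v_{jk}\in[1,\sqrt L]$.

**Self-selection.** The household member who likes an item most is the most likely to rate it. More generally, $p_{ijk}=(d/n)\,g_k(M_1(i,j),\dots,M_K(i,j))$ for unknown functions $g_k$ with values in $[1,L]$. In this example the expected data matrix need not have low rank.

## 3 Asymptotic results

We make two assumptions.

**Assumption 1 (Continuous factors).** The $2n$ factors are independent. Each has a density on $\mathbb R^R$ bounded by $L$, and expected norm at most $L$.

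**Assumption 2 (Comparable rates).** We have $d\ge(\log n)/L$, and $d/n\le p_{ijk}\le Ld/n$ for all $i,j$ and all $k\ge1$. Otherwise the $p_{ijk}$ are arbitrary measurable functions of the factors.

**Remark 3.1.** The factors need not be identically distributed, and the blocks of one factor may be dependent. Gaussian factors are covered. So are arbitrary bounded factors perturbed by Gaussian noise of constant variance.

### 3.1 Exact recovery

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and put $c=1/(3L)$. Whp there are a permutation $\pi$ and a set of vertices $\mathcal E\supseteq\mathcal D$ with*
$$|\mathcal E|\le(1+n^{-c})\,|\mathcal D|$$
*such that, for every $\varepsilon\in(0,1/2)$,*
$$|\hat M_{\pi(k)}(i,j)-M_k(i,j)|\le\varepsilon\qquad\text{for all }k\text{ and all rows }i\notin\mathcal E\text{ and columns }j\notin\mathcal E .$$
*The estimator is deterministic and uses at most $Cn^{O(r)}\log(1/\varepsilon)$ operations. In particular, the probability that $\mathcal D$ is empty and the estimator fails to recover all $K$ matrices tends to zero.*

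The proof rests on the next proposition, which says that the first four steps recover a large submatrix exactly. It is proved in Appendix B.

**Proposition 3.2.** *Under Assumptions 1 and 2, the constants of the estimator can be chosen so that the following holds whp. After one reordering of the components, at least $4/5$ of the anchors satisfy these statements.*

1. *The core has $|I^*|,|J^*|\ge0.4n$.*
2. *Each $f_k$ is strongly convex on the set (3), with modulus at least $d/C$.*
3. *The minimizers are the true factors of the core, up to a bounded change of basis.*

**Proof of Theorem 3.1.** Consider an anchor satisfying Proposition 3.2. We show that Step 5 recovers every vertex outside a set $\mathcal E$. Neither $\mathcal E$ nor the events used below depend on the anchor, so the conclusion passes to the median.

*Propagation makes no errors.* Apply Lemma A.1(a) to the polynomials
$$\det(b_{j_1}^k,\dots,b_{j_r}^k),\qquad M_k(i,j)-M_l(i,j)\quad(k\ne l),\qquad\det\Big(\big(b_{j_\alpha}^k,\,M_{z_\alpha}(i,j_\alpha)\big)\Big)_{\alpha=0}^r,\tag{4}$$
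where $(z_0,\dots,z_r)\neq(k,\dots,k)$, and to their analogues for columns. The last polynomial is nonzero. Indeed, if $z_0\ne k$, then $b_{j_0}^{z_0}$ occurs only in the term $\pm\langle a_i^{z_0},b_{j_0}^{z_0}\rangle\det(b_{j_1}^k,\dots,b_{j_r}^k)$.

Thus, whp, all quantities (4) with distinct column indices have magnitude at least $n^{-C}$, and all factors have norm at most $n^C$. A bounded change of basis preserves this, with a larger $C$. Hence $r+1$ entries pass the test for block $k$ exactly when all of them have label $k$, and the solved block is then correct. Elimination leaves exactly the entries of the remaining label.

These statements tolerate finite precision. An error $e$ in the known factors produces an error at most $n^Ce$ in each tested quantity and each solution, provided $e$ is below a suitable inverse power of $n$. We may therefore test for zero by thresholding at half the lower bound on (4). Since there are $O(\log n)$ rounds, it suffices to solve (2) to accuracy $\varepsilon n^{-C\log n}$. The ellipsoid method does so in $\mathrm{poly}(n)\log(1/\varepsilon)$ operations. Enumerating anchors and $(r+1)$-subsets costs a factor $n^{O(r)}$. Any run that exceeds this budget is stopped.

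*Few neighbors are weak.* Condition on the factors from now on. Call a vertex *weak* if it has fewer than $d/2$ entries of some label. By Chernoff's bound, this has probability at most $Ke^{-d/9}$, even if one specified entry is ignored. Put $\ell=\lceil20L\rceil$. Distinct columns are independent, as are distinct rows. So the probability that some vertex has $\ell$ weak neighbors is at most
$$2n\cdot n^\ell\,(KLd/n)^\ell\,(Ke^{-d/9})^\ell\le2ne^{-\ell d/10}\le2/n$$
for large $n$. Assume this does not occur.

*All vertices that are not weak become known.* Let $\Xi_k$ be the adjacency matrix of the bipartite graph of entries with label $k$, and let $\Xi=\sum_k\Xi_k$. By Lemma A.2(a), whp all these matrices are within $\lambda=C\sqrt d$ of their means in spectral norm.

At every row, $(\mathbb E\Xi_k)\mathbf 1_{J^*}$ is at least $0.4d$. Therefore at most $\lambda^2n/(0.3d)^2$ rows have $r$ or fewer entries of label $k$ in $J^*$. The same holds for columns, so only $O(n/d)$ vertices are unknown after the first round.

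Let $U_t$ be the set of vertices that are unknown after round $t$ and are not weak. Each vertex of $U_{t+1}$ has at least $d/2-r-\ell\ge d/3$ neighbors in $U_t$. Every coordinate of $(\mathbb E\Xi)\mathbf 1_{U_t}$ is at most $KLd|U_t|/n\le d/12$. Hence
$$|U_{t+1}|\,(d/4)^2\le\|(\Xi-\mathbb E\Xi)\mathbf 1_{U_t}\|^2\le\lambda^2|U_t| .$$
So $|U_{t+1}|\le|U_t|/2$ for large $n$, and $U_t$ is empty before the last round.

*The remaining vertices.* Call a vertex *$k$-low* if it has fewer than $r+\ell$ entries of label $k$, and *low* if it is $k$-low for some $k$. Before the last round, a vertex that is not low has at least $r+1$ known neighbors of each label. It therefore becomes known.

Let $\mathcal X$ consist of the vertices that are low for two labels, together with the low vertices that have a low neighbor. Elimination recovers every low vertex outside
$$\mathcal E=\mathcal D\cup\mathcal X .$$

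*The size of $\mathcal X$.* If $d>\log^2n$, then whp no vertex is weak, and $\mathcal X$ is empty. Suppose $d\le\log^2n$. Let $\psi_{vk}$ be the probability that $v$ has no entry of label $k$, and put $\psi_v=\max_k\psi_{vk}$. Then
$$\psi_v\le e^{-d}\le n^{-1/L},\qquad\mu:=\mathbb E|\mathcal D|\ge\sum_v\psi_v .$$
For independent Bernoulli variables with means $p_j\le1/2$, summing over the possible sets of successes gives
$$\Pr(\text{at most }m\text{ successes})\le\Big(1+2\sum_jp_j\Big)^m\prod_j(1-p_j).\tag{5}$$
Thus $v$ is low with probability at most $\psi_v\log^Cn$, even if one entry is ignored. Applying (5) to two labels merged, $v$ is both $k$-low and $l$-low with probability at most $\psi_{vk}\psi_{vl}\log^Cn$. A row $v$ and a column $v'$ share only one entry, so they are low neighbors with probability at most $(KLd/n)\psi_v\psi_{v'}\log^Cn$. Summing these bounds,
$$\mathbb E|\mathcal X|\le\mu\,n^{-1/L}\log^Cn\le\mu\,n^{-2c}.$$

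If $\mu\le n^c$, then $\mathcal X$ is empty whp. Suppose $\mu>n^c$. The variable $|\mathcal D|$ is a sum of two sums of independent indicators, so its variance is at most $2\mu$. Hence $|\mathcal D|\ge\mu/2$ whp. Markov's inequality gives $|\mathcal X|\le n^{-c}\mu/2$ whp. In both cases $|\mathcal X|\le n^{-c}|\mathcal D|$. ∎

### 3.2 Optimality

The deficient vertices in Theorem 3.1 cannot be avoided.

**Proposition 3.3.** *Let Assumption 1 hold, with any sampling probabilities. Consider an estimator that sees both the observations and the labels, and returns $K$ matrices. Almost surely, if a vertex has fewer than $r$ entries of label $k$, then no returned matrix agrees with $M_k$ in $r$ entries of that vertex.*

**Proof.** Fix the estimator's randomness, a label pattern, a row $i$ with fewer than $r$ entries of label $k$, and a set $J$ of $r$ columns. Fix all factor blocks except $a_i^k$. Outside a Lebesgue null set, the vectors $b_j^k$ with $j\in J$ are linearly independent.

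Choose $h\ne0$ orthogonal to every $b_j^k$ with $z_{ij}=k$. Moving $a_i^k$ along a line parallel to $h$ leaves the observations unchanged, but changes $(M_k(i,j))_{j\in J}$ injectively. The estimator can therefore be correct at no more than $K$ points of this line. By Fubini's theorem, the factors for which it is correct form a null set.

There are finitely many choices of pattern, $i$, $k$ and $J$, and the factors have a joint density. Columns are treated in the same way. ∎

**Corollary 3.1 (Uniform sampling).** *Let Assumption 1 hold. Let $p_{ijk}=pw_k$ for fixed positive weights with minimum $w$, and write*
$$npw=\log n+(r-1)\log\log n+\omega_n .$$
*If $\omega_n\to+\infty$, then whp our estimator recovers all $K$ matrices to any accuracy. If $\omega_n\to-\infty$, then every estimator fails to recover them exactly whp, even with labels.*

**Proof.** The probability that $\mathcal D$ is empty increases with $p$, so in estimating it we may assume $|\omega_n|\le\log\log n$. For a label of weight $w$, a vertex has fewer than $r$ entries with probability
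$$(1+o(1))\frac{(npw)^{r-1}e^{-npw}}{(r-1)!}=(1+o(1))\frac{e^{-\omega_n}}{n\,(r-1)!}.$$
For the other labels this probability is no larger. If $\omega_n\to+\infty$, a union bound shows that $\mathcal D$ is empty whp. Theorem 3.1 then applies with $d=npw$ and $L\ge1/w$. If $\omega_n\to-\infty$, independence of the rows shows that $\mathcal D$ is nonempty whp, and Proposition 3.3 applies. ∎

**Remark 3.2.** Any $r$ entries of a row can be fitted by a single block, so a consistency test needs $r+1$ of them. That test alone would give $r\log\log n$ as the second term. Elimination removes the difference, because at the threshold no vertex is short of two labels at once.

## 4 Conclusions

For fixed rank and a fixed number of components, hiding the labels does not move the threshold for exact matrix completion. Neither does requiring polynomial time. This remains true under unknown sampling probabilities that depend on the data, provided they are comparable to one another.

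The estimator is a theoretical one. Its constants are large, and one of them comes from a compactness argument. The results do not cover growing $K$ or $r$, noisy entries, or sampling probabilities with unbounded ratios. It also remains open whether a practical alternating method reaches the same threshold.

## Appendix A. Consequences of Assumptions 1 and 2

**Lemma A.1.** *Let Assumption 1 hold.*

*(a) Fix $m$ and finitely many nonzero polynomials in the coordinates of $m$ row factors and $m$ column factors. Call a tuple of $m$ rows and $m$ columns $t$-regular if its factors have norm at most $1/t$ and all these polynomials have magnitude at least $t$. For every $\delta>0$ there is $t>0$ such that, whp, all but a fraction $\delta$ of the tuples are $t$-regular. Also, whp, every tuple of distinct rows and distinct columns is $n^{-C}$-regular.*

*(b) For every $q>0$ there are $\Lambda_0,\theta_0>0$ such that the following holds whp. At most $qn$ columns have $\|b_j\|>\Lambda_0$. For every $v\ne0$, at most $qn$ columns have $|\langle v,b_j\rangle|\le\theta_0\|v\|$. The same holds for rows.*

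Since $\delta$ is arbitrary, part (a) also applies to tuples drawn from $I_1$ and $J_1$.

**Proof.** We use the Remez inequality of Brudnyi and Ganzburg [4]. For a polynomial $f$ of degree at most $D$ and a convex body $V\subset\mathbb R^N$, it gives
$$\mathrm{vol}\{x\in V:|f(x)|\le t\}\le4N\,\mathrm{vol}(V)\,\big(t/\sup\nolimits_V|f|\big)^{1/D}.$$
Take $V=[-B,B]^N$ with $1\le B\le1/t$. By the density bound and Markov's inequality, a tuple of distinct vertices is irregular with probability at most $C(B^{-1}+B^Nt^{1/D})$. Taking $B$ to be a small power of $1/t$ bounds this by $Ct^{\gamma}$ for some $\gamma>0$.

A union bound proves the last claim of (a). For the first, tuples with repeated indices form a fraction $O(1/n)$. Changing one factor changes the irregular fraction by $O(1/n)$, so McDiarmid's inequality applies.

For (b), take $\Lambda_0=4L/q$. The volume bound is uniform over unit linear forms. We can thus choose $\theta_0$ so that $\Pr(|\langle v,b_j\rangle|\le2\theta_0)\le q/4$ for all unit $v$. By Hoeffding's inequality, whp at most $qn/2$ columns have norm above $\Lambda_0$. Likewise, for each $v$ in a fixed $(\theta_0/\Lambda_0)$-net of the sphere, at most $qn/2$ columns have $|\langle v,b_j\rangle|\le2\theta_0$. Approximating a general unit vector by a net point completes the proof. ∎

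**Lemma A.2.** *Let Assumption 2 hold, and condition on the factors.*

*(a) Let $\xi$ be a matrix of size at most $n\times n$ with independent Bernoulli entries of mean at most $KLd/n$. Then $\|\xi-\mathbb E\xi\|\le\lambda:=C\sqrt d$ with probability at least $1-1/n$.*

*(b) There is a constant $0<q\le1/(100K)$ with the following property. A given vertex has at least $d/16$ neighbors in a given set of at most $2Kqn$ vertices with probability at most $n^{-3}$.*

*(c) Whp, every vertex has at most $Cd$ neighbors.*

**Proof.** Consider a graph on $N$ vertices with independent edges of probability at most $\Delta/N$, where $\Delta\ge c_0\log N$. Lei and Rinaldo [12, Theorem 5.2] show that its adjacency matrix is within $C(c_0)\sqrt\Delta$ of its mean, in spectral norm, with probability at least $1-1/N$. Applying this to a bipartite graph gives (a).

A sum of independent indicators with mean at most $\nu$ reaches $x$ with probability at most $(e\nu/x)^x$. In (b) this bound is $(32eK^2Lq)^{d/16}$. It is at most $n^{-3}$ for small $q$, because $d\ge(\log n)/L$. The same inequality gives (c). ∎

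## Appendix B. Proof of Proposition 3.2

### B.1 Two moment matrices determine the components

Put $s=R(R+1)/2$. In this subsection all matrices $M_k$ and $N_k$ have size $s\times s$.

**Lemma B.1.** *Suppose $a_1a_1^\top,\dots,a_sa_s^\top$ span the symmetric $R\times R$ matrices, and so do $b_1b_1^\top,\dots,b_sb_s^\top$. Let $N_1,\dots,N_K$ have rank at most $r$ and satisfy*
$$\sum_kN_k=\sum_kM_k,\qquad\sum_kN_k^{\circ2}=\sum_kM_k^{\circ2}.$$
*Then $(N_k)$ is a permutation of $(M_k)$.*

**Proof.** Let $A$ and $B$ have rows $a_i^\top$ and $b_j^\top$. Both have rank $R$. We have $M_k=AE_kB^\top$, where $E_k$ projects onto the $k$th coordinate block.

The sum of the column spaces of the $N_k$ has dimension at most $R$ and contains the column space of $\sum_kN_k=AB^\top$. It therefore equals the column space of $A$. Arguing likewise for rows, we get $N_k=AP_kB^\top$ with $\operatorname{rank}P_k\le r$ and $\sum_kP_k=I$. Consequently, the ranges $V_k$ of the $P_k$ have dimension $r$ and form a direct sum, and the $P_k$ are its projections.

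The second identity says that
$$\Big\langle a_ia_i^\top,\ \sum_kP_kb_jb_j^\top P_k^\top-\sum_kE_kb_jb_j^\top E_k\Big\rangle=0\qquad\text{for all }i,j.$$
By the spanning hypothesis, $\sum_kP_kXP_k^\top=\sum_kE_kXE_k$ for every symmetric $X$. Take $X=vv^\top$ with $v\in V_l$. The left side is $vv^\top$ and the right side is block diagonal, so $v$ lies in a single coordinate block.

A real subspace contained in a finite union of subspaces lies in one of them. Each $V_l$ is thus a coordinate block, and $(P_k)$ is a permutation of $(E_k)$. ∎

Each spanning condition is the nonvanishing of a polynomial, namely the determinant of the quadratic monomials of $s$ vectors. For tuples of $s$ rows and $s$ columns, define $t$-regularity using these two determinants and all differences $M_k(i,j)-M_l(i,j)$ with $k\ne l$.

Call an entry *explained* if every $M_k(i,j)$ is within $\eta_1$ of some $N_l(i,j)$. Suppose its $K$ true values are at least $t$ apart and $\eta_1<t/2$. Then $k\mapsto l$ is a uniquely determined permutation, which we denote by $\pi_{ij}$.

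**Lemma B.2.** *For every $t>0$, the following holds for all sufficiently small $\eta_1$. If a tuple is $t$-regular, the $N_k$ have rank at most $r$, and all $s^2$ entries are explained, then all the $\pi_{ij}$ coincide.*

**Proof.** Otherwise, take counterexamples with $\eta_1\to0$. The $t$-regular factor tuples form a compact set. The $N_k$ are bounded because each $\pi_{ij}$ is onto. Pass to a subsequence on which the factors and the $N_k$ converge and the array $(\pi_{ij})$ does not change.

In the limit the $N_k$ have rank at most $r$, and $N_{\pi_{ij}(k)}(i,j)=M_k(i,j)$. Lemma B.1 gives a single $\pi$ with $N_{\pi(k)}=M_k$. The true values at each entry are distinct, so every $\pi_{ij}$ equals $\pi$. This is a contradiction. ∎

### B.2 The coarse fit

For a fixed assignment, let $\overline{\mathrm{cost}}$ denote its expected cost given the factors.

**Lemma B.3.** *Fix $\mathcal N$, $\eta_1$ and $\gamma>0$. A polynomial-time procedure finds, whp, an assignment whose $\overline{\mathrm{cost}}$ is within $\gamma dn$ of the minimum. The degree of the polynomial is absolute.*

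**Proof.** For $u,v\in\mathcal N$, let $V^{uv}$ indicate the observed entries of $I_1\times J_1$ with $\min_k|Y_{ij}-\langle u^k,v^k\rangle|>\eta_1$. Then
$$\mathrm{cost}(x,y)=\sum_{u,v}\mathbf 1_{x=u}^\top V^{uv}\mathbf 1_{y=v}.$$
By Lemma A.2(a), whp every $V^{uv}$ is within $\lambda=o(d)$ of its mean. So $\mathrm{cost}$ and $\overline{\mathrm{cost}}$ differ by $o(dn)$, uniformly over assignments.

Fix $\zeta>0$. Since $\|\mathbb EV^{uv}\|_F\le KLd$, each $V^{uv}$ has norm at most $2KLd$ and at most $(2KL/\zeta)^2$ singular values above $\zeta d$. The corresponding right singular vectors, over all $u,v$, span a space $\mathcal H$ of constant dimension. Take a $\zeta\sqrt n$-net of its ball of radius $\sqrt n$.

For each family $(g_v)_{v\in\mathcal N}$ of net points, choose $x$ row by row to minimize
$$\sum_{u,v}\mathbf 1_{x=u}^\top V^{uv}g_v.\tag{6}$$
Then choose $y$ column by column to minimize $\mathrm{cost}(x,y)$. Return the cheapest of these constantly many assignments.

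Let $(x^*,y^*)$ minimize the cost. In one family, each $g_v$ is within $\zeta\sqrt n$ of the projection of $\mathbf 1_{y^*=v}$ onto $\mathcal H$. Then $\|V^{uv}(g_v-\mathbf 1_{y^*=v})\|\le3KL\zeta d\sqrt n$. Hence (6) is within $3KL|\mathcal N|^2\zeta dn$ of $\mathrm{cost}(x,y^*)$ for every $x$. The resulting assignment costs at most $\mathrm{cost}(x^*,y^*)+6KL|\mathcal N|^2\zeta dn$. Take $\zeta$ small. ∎

**Lemma B.4.** *For any $\eta_0,\delta_0>0$, the parameters of Step 1 can be chosen so that the following holds whp. After reordering the components, $\max_k|N_k(i,j)-M_k(i,j)|\le\eta_0$ on all but a fraction $\delta_0$ of $I_1\times J_1$.*

**Proof.** By Lemma A.1(a), choose $t$ so that at most a fraction $\delta_0/2$ of the tuples in $I_1^s\times J_1^s$ are irregular. Choose $\eta_1\le\eta_0$ as in Lemma B.2.

For a small $q_1>0$, Lemma A.1(b) gives a radius $\Lambda_1$ exceeded by at most $q_1n$ rows and $q_1n$ columns. Let $\mathcal N$ be an $\eta_1/(2\Lambda_1)$-net inside the ball of that radius. Rounding the true factors to $\mathcal N$ gives an assignment with $\overline{\mathrm{cost}}\le KLq_1dn$.

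Every unexplained entry contributes at least $d/n$ to $\overline{\mathrm{cost}}$. With $q_1$ and $\gamma$ small, Lemma B.3 therefore leaves at most a fraction $\delta_0/(2s^2)$ of the entries unexplained.

Draw $s$ rows and $s$ columns independently and uniformly from $I_1$ and $J_1$. With probability at least $1-\delta_0$, the tuple is regular and all its entries are explained. By Lemma B.2, its first two diagonal entries then have the same permutation. These two entries are independent and uniform.

Let $\phi_\pi$ be the fraction of entries that are explained, have true values at least $t$ apart, and have permutation $\pi$. We conclude that $\max_\pi\phi_\pi\ge\sum_\pi\phi_\pi^2\ge1-\delta_0$. ∎

From now on, $q$ is the constant of Lemma A.2(b).

**Lemma B.5.** *There is a constant $L_0$ such that, for every $\eta>0$, Step 1 can be tuned to make at least $9/10$ of the anchors good whp. An anchor is good if, after a change of basis with $\|G\|,\|G^{-1}\|\le L_0$, we have*
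$$\|\hat a_i-a_i\|\le\eta,\qquad\|\hat b_j-b_j\|\le\eta$$
*for all but $2qn$ rows of $I_1$ and $2qn$ columns of $J_1$.*

**Proof.** Let $A_k$ and $B_k$ be the $r\times r$ matrices with rows $(a_{i_\alpha}^k)^\top$ and $(b_{j_\beta}^k)^\top$. By Lemma A.1(a), for $95\%$ of the anchors all these matrices and their inverses have norm at most a constant $L_0$.

Call an entry accurate if it satisfies the bound of Lemma B.4. For small $\delta_0$, Markov's inequality shows that $95\%$ of the anchors have two further properties. Their own $r^2$ entries are accurate. Also, all but $qn$ rows and $qn$ columns are accurate at every entry they share with the anchor.

For such an anchor and such vertices, $S_k=A_kB_k^\top+O(\eta_0)$, and so
$$\hat b_j^k=A_kb_j^k+O(\eta_0),\qquad\hat a_i^k=A_k^{-\top}a_i^k+O\big(\eta_0(1+\|a_i\|)\big).$$
Discard the at most $qn$ rows of large norm given by Lemma A.1(b). Take $G=\mathrm{diag}(A_1,\dots,A_K)$ and $\eta_0$ small. ∎

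### B.3 Screening and the core

Condition on the factors and on the block $I_1\times J_1$. Fix a good anchor and work in its basis. By Lemma A.1(b), there are constants $\theta\le1\le\Lambda$ such that
$$\#\{j:\|b_j\|>\Lambda\}\le qn,\qquad\#\{j:|\langle v,b_j\rangle|\le\theta\|v\|\}\le qn\quad\text{for all }v\ne0,\tag{7}$$
and likewise for rows. These constants depend on $q$ and $L_0$, but not on $\eta$. For a constant $\rho\le\theta$ to be chosen, set $\eta=\theta\rho/(3\Lambda)$.

**Lemma B.6.** *Whp $|I'|,|J'|\ge0.45n$, and every estimated block of every kept vertex is within $\rho$ of the true block.*

**Proof.** Fix $i\in I_2$, $k$, and $u\in\mathcal U$ with $\|u-a_i^k\|>\rho$. Suppose that $\|\hat b_j-b_j\|\le\eta$ and that entry $(i,j)$ has label $z$ and satisfies (1). Then
$$|\langle a_i^z,b_j^z\rangle-\langle u,b_j^k\rangle|\le3\Lambda\eta=\theta\rho .$$
The left side is $|\langle v_z,b_j\rangle|$ for a vector $v_z$ that does not depend on $j$. If $z=k$, then $\|v_z\|>\rho$. If $z\ne k$, then $\|v_z\|\ge\|u\|\ge\rho$.

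By (7), all columns that can satisfy (1) lie in a fixed set of size at most $(K+2)qn\le2Kqn$. Lemma A.2(b) and a union bound over $(i,k,u)$ show that whp no such $u$ is accepted.

Next, by (7), at least $0.48n$ rows of $I_2$ have $\theta\le\|a_i^k\|\le\Lambda$ for every $k$. For such a row, choose $u\in\mathcal U$ within $\eta$ of $a_i^k$. At least $0.48n$ columns of $J_1$ have $\|b_j\|\le\Lambda$ and $\|\hat b_j-b_j\|\le\eta$. Every entry of label $k$ in these columns satisfies (1). By Chernoff's bound, the row is kept with probability $1-o(1)$. Markov's inequality gives the bound on $|I'|$. Columns are symmetric. ∎

Now condition also on $I_1\times J_2$ and $I_2\times J_1$, and assume the conclusion of Lemma B.6. The labels in $I_2\times J_2$ remain independent. All true blocks of kept vertices have norm at most $2\Lambda$, and
$$|\langle\hat a_i^k,\hat b_j^k\rangle-M_k(i,j)|\le3\Lambda\rho\qquad\text{on }I'\times J'.$$
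Hence every entry of $\Omega_k$ has label $k$.

Call an entry a *near tie* if two of its true values differ by at most $6\Lambda\rho$. An entry of $I'\times J'$ with label $k$ belongs to $\Omega_k$ unless it is a near tie. The indicators of $\Omega_k$ are independent, with mean at least $d/n$ away from near ties. By Lemma A.1(a), for any $\kappa>0$ we may take $\rho$ small enough that there are at most $\kappa n^2$ near ties.

**Lemma B.7.** *If $\kappa$ is small enough, then whp $|I^*|,|J^*|\ge0.4n$. Moreover, for all $k$, $i\in I^*$ and $h\in\mathbb R^r$,*
$$\sum_{j\in J^*:\,(i,j)\in\Omega_k}\langle h,b_j^k\rangle^2\ge\frac{\theta^2d}{64}\|h\|^2,\tag{8}$$
*and likewise for columns.*

**Proof.** Put $\sigma=1/(40KL)$ and take $\kappa\le\sigma/50$. Let $S_0$ be the set of kept vertices that initially have fewer than $d/4$ entries in some $\Omega_k$.

At most $20\kappa n$ vertices have more than $0.1n$ near ties. Every other kept vertex has at least $0.35d$ expected entries in each $\Omega_k$, so it lies in $S_0$ with probability $o(1)$. Thus $|S_0|\le\sigma n/2$ whp.

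A deleted vertex outside $S_0$ has at least $d/8$ neighbors that were deleted before it. If $m=\lceil\sigma n\rceil$ vertices were deleted, the first $m$ would span at least $md/16$ observed entries. By Lemma A.2(a), any $m$ vertices span at most
$$KLdm^2/n+\lambda m=(1/40+o(1))\,md$$
observed entries of $I_2\times J_2$. So fewer than $m$ vertices are deleted, which proves the size bound.

For (8), take a $\theta/(4\Lambda)$-net of the unit sphere in $\mathbb R^r$. By (7) and Lemma A.2(b), whp the following holds for every row of $I'$, every $k$ and every net point $h_0$: fewer than $d/16$ neighbors in $J'$ have $|\langle h_0,b_j^k\rangle|\le\theta$.

A core row has at least $d/8$ entries of $\Omega_k$ in the core. For any unit $h$, at least $d/16$ of them therefore have $|\langle h,b_j^k\rangle|\ge\theta/2$. ∎

### B.4 Convexity on the core

Fix $k$ and drop it from the notation. Let $A,B,\hat A$ have rows $a_i^\top,b_j^\top,\hat a_i^\top$, indexed by the core. By (7),
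$$A^\top A\succeq\tfrac14\theta^2nI,\qquad B^\top B\succeq\tfrac14\theta^2nI.\tag{9}$$
For a direction $W=(H,H')$ with rows $h_i^\top$ and $h_j'^\top$, define
$$Q(W)=\sum_{(i,j)\in\Omega_k\cap(I^*\times J^*)}\big(\langle h_i,b_j\rangle+\langle a_i,h_j'\rangle\big)^2 .$$
In this subsection, $C$ does not depend on $\rho$, on $\kappa$, or on the parameter $T$ below.

**Lemma B.8.** *If $\kappa$ and $\rho$ are small enough, then whp $Q(W)\ge d\|W\|_F^2/C$ for every $W$ with $\hat A^\top H=0$.*

**Proof.** Let $\xi$ indicate $\Omega_k$ on $I'\times J'$. Assume $\|\xi-\mathbb E\xi\|\le\lambda$, the degree bound of Lemma A.2(c), and (8). The rest of the argument is deterministic.

Normalize $\|W\|_F=1$. For a large constant $T$, let $S$ be the set of vertices whose vector in $W$ has norm above $T/\sqrt n$. Then $|S|\le n/T^2$. Write $W=W_1+W_2$, where $W_1=(H_1,H_1')$ is supported on $S$ and $W_2=(H_2,H_2')$ is supported outside $S$.

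*The large coordinates.* The submatrix of $\xi$ on the rows and columns of $S$ has norm at most $KLd/T^2+\lambda$. Expanding the squares and using (8),
$$Q(W_1)\ge\Big(\frac{\theta^2d}{64}-C\Big(\frac d{T^2}+\lambda\Big)\Big)\|W_1\|_F^2\ge\frac{\theta^2d}{128}\|W_1\|_F^2$$
for large $T$ and $n$. The degree bound gives $Q(W_2)\le Cd\|W_2\|_F^2$. Since $Q(W_1)\le2Q(W)+2Q(W_2)$, it follows that
$$1\le C\big(Q(W)/d+\|W_2\|_F^2\big).\tag{10}$$

*The small coordinates.* Put $Z=H_2B^\top+AH_2'^\top$. Its entries have magnitude at most $CT/\sqrt n$. Let $Z_0$ be $Z$ with the rows and columns of $S$ set to zero, extended by zeros to $I'\times J'$. Then $Q(W)\ge\langle\xi,Z_0^{\circ2}\rangle$.

The matrix $Z_0^{\circ2}$ has rank at most $4r^2$ and Frobenius norm at most $CT^2$. Its nuclear norm is therefore at most $CT^2$. Replacing $\xi$ by its mean and discarding the near ties gives
$$Q(W)\ge\frac dn\big(\|Z_0\|_F^2-C\kappa T^2n\big)-C\lambda T^2 .\tag{11}$$
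Each row or column of $Z$ indexed by $S$ has squared norm at most $C$. So $\|Z_0\|_F^2\ge\|Z\|_F^2-Cn/T^2$.

Since $\hat A^\top H=0$, we have $A^\top H_2=(A-\hat A)^\top H-A^\top H_1$. Hence $\|A^\top H_2\|_F\le C\sqrt n(\rho+1/T)$. Together with (9), this gives
$$\|Z\|_F^2\ge\tfrac14\theta^2n\|W_2\|_F^2-2\|A^\top H_2\|_F\|B^\top H_2'\|_F\ge\tfrac14\theta^2n\|W_2\|_F^2-Cn(\rho+1/T).$$
Combining this with (10) and (11),
$$1\le C\,Q(W)/d+C\big(1/T+\kappa T^2+\rho+\lambda T^2/d\big).$$
Choose $T$ large, then $\kappa$ small, then $\rho$ small. Since $\lambda/d\to0$, the last term is eventually below $1/2$. ∎

**Proof of Proposition 3.2.** Fix a good anchor and assume the conclusions of Lemmas B.6–B.8. By (9), for small $\rho$,
$$F=(\hat A^\top A)^{-1}\hat A^\top\hat A=I+O(\rho).$$
The factors $x_i=F^\top a_i$ and $y_j=F^{-1}b_j$ satisfy the linear constraint in (3). They also satisfy its norm constraints for a suitable $C_0$ that does not depend on $\rho$. Every entry of $\Omega_k$ has label $k$, so $f_k$ vanishes at this point.

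At any feasible point, the second derivative of $f_k$ in direction $W$ is
$$2\sum\big(\langle h_i,y_j\rangle+\langle x_i,h_j'\rangle\big)^2+4\sum\big(\langle x_i,y_j\rangle-Y_{ij}\big)\langle h_i,h_j'\rangle ,$$
with sums over the entries in (2). Here $x_i-a_i$, $y_j-b_j$ and all residuals are $O(\rho)$, and all degrees are $O(d)$. The expression therefore equals $2Q(W)+O(\rho d)\|W\|_F^2$.

Directions within the feasible set satisfy $\hat A^\top H=0$. By Lemma B.8, for small $\rho$ the function $f_k$ is strongly convex there, with modulus at least $d/C$. Its unique minimizer is the point found above.

The constants have been chosen without circularity. First come $q$ and $L_0$, then $\Lambda,\theta,C_0$, then $T,\kappa,\rho,\eta$ in that order, and finally the parameters of Step 1.

For each good anchor, the conditional failure probability is $o(1)$, uniformly in the anchor. By Markov's inequality, whp only a fraction $o(1)$ of the good anchors fail. At least $9/10$ of all anchors are good, so at least $4/5$ succeed. They all use the ordering of components fixed in Lemma B.4. ∎
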